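# A 1/log n Law for the Nonlinear Stability Margin of Randomly Mixed Traffic with Pairs of Connected Automated Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single lane in which connected automated vehicles (CAVs) with locally linear controllers are placed independently at random among identical human drivers, and pair up within a finite range. The drivers follow a delayed optimal velocity model with a concave quadratic range policy, and they amplify slow oscillations. We assume plant stability, strict string stability of an unpaired CAV, and the strict averaged linear string stability criterion for the mixture. The linearized chain then almost surely has bounded gain, however long it is.

We prove that the nonlinear chain is nevertheless string unstable at every such penetration below 100%. If the lead vehicle permanently lowers its speed by any $\delta>0$, then almost surely some vehicle deviates from the original speed by more than a small constant that is independent of $\delta$. No noise is needed. In contrast, small temporary slowdowns die out along the whole chain. The largest lead vehicle amplitude that the first $n$ vehicles tolerate is almost surely of order $1/\log n$.

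## I. Introduction

Automated vehicles can damp the speed fluctuations that human drivers amplify, as field experiments have shown [2]. Connectivity strengthens this effect, because a connected automated vehicle (CAV) can respond to vehicles that it cannot see [3]. Guo, Orosz and Molnar [1] proposed to let two CAVs control the human-driven vehicles (HVs) between them. Safety filters for such pairs were designed in [4].

The central question for these designs is which penetration of CAVs makes traffic *string stable*. The established answers come from linearization, with the gains of the vehicles multiplied or averaged [5]–[9]. Since transfer functions commute, the resulting thresholds depend on the proportions of the vehicle types and not on their order.

Much less is known about the nonlinear dynamics. Length-independent bounds are available under small-gain or Lyapunov conditions [10], [11], but they do not cover arbitrarily long runs of string unstable drivers. The impossibility results of [12], [13] concern tight spacing policies or disturbances along the chain. For mixed traffic, the linear and nonlinear responses were compared by simulation in [6]. In [1], CAVs were scattered at random among 100 vehicles, and 10% penetration sufficed for a lead vehicle that brakes and accelerates again. The authors also noticed that other lead motions could be amplified, and they left this observation open.

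Therefore, this paper determines how far the linear criterion can be trusted in the random, nonlinear setting of [1]. To our knowledge, neither its failure nor its range of validity has been established before.

### A. Concept, Contributions and Benefits

In the linearized chain, the CAVs smooth a speed change indefinitely. By the time the signal meets a long run of HVs, it contains almost nothing that the run could amplify. In the nonlinear chain, the concave human range policy steepens a slowdown of size $\delta$ and holds its duration near $1/\delta$. The front then keeps an exponentially small content at the unstable frequencies. A run of order $1/\delta$ HVs amplifies that content, and random placement eventually supplies such a run.

We make this picture rigorous under assumptions (A1)–(A4) below: plant stability, string unstable HVs, string stable unpaired CAVs, and linear string stability of the mixture.

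- At every penetration $p<1$ that meets these assumptions, every permanent slowdown $\delta$ of bounded duration grows to a fixed small amplitude, within $e^{C/\delta}$ vehicles in expectation (Theorem 1).
- For almost every placement, no lead motion of small amplitude $\delta$ is amplified by more than a bounded factor within $e^{c/\delta}$ vehicles. Small temporary slowdowns decay along the whole chain (Theorem 2).
- Consequently, the stability margin of $n$ vehicles is almost surely of order $1/\log n$ (Corollary 1).

Thus a linear design gives a nonlinear guarantee for exponentially long chains, and this order cannot be improved. We do not compute the constants, and we do not claim that vehicles stop or collide.

Several of our tools have classical origins: estimates for convolution powers [14], [15], Sjöstrand's algebra [16], singularities at complex times [17], doubling arguments [18], Carleman's convex weights, and the Cole–Hopf transformation [19].

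Section II gives the model and Section III analyzes its building blocks. Section IV states and proves the results, and Section V concludes. Two technical lemmas are proved in the Appendix.

## II. Mixed Traffic with Randomly Placed Connected Automated Vehicles

In this section, we recall the model of [1]. We number the vehicles backwards from the lead vehicle $0$. Their headways and speeds satisfy $\dot h_i=v_{i-1}-v_i$.

### A. Dynamics and Control of Connected Automated Vehicles

A CAV $i$ with partner $i'$ obeys

$$\dot v_i(t+\sigma)=\mathrm{sat}\big(\alpha_i(V_i(h_i)-v_i)+\beta_i(W(v_{i-1})-v_i)+\beta_i'(W(v_{i'})-v_i)\big),\tag{1}$$

where the right-hand side is evaluated at time $t$. The gains and the range policy depend only on whether the CAV is a head, a tail or unpaired. An unpaired CAV has $\beta_i'=0$ and is called an AV.

### B. Human Driver Model

Every HV obeys

$$\dot v_i(t+\tau)=\mathrm{sat}\big(\alpha_{\rm h}(V_{\rm h}(h_i)-v_i)+\beta_{\rm h}(v_{i-1}-v_i)\big).\tag{2}$$

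Fix a cruising speed $v^*$ strictly between zero and the speed limit. All functions above are Lipschitz, $\mathrm{sat}$ is the identity near $0$, and $W$ is the identity near $v^*$. Near the equilibrium headways, the range policies of [1] read

$$V_i(h_i^*+y)=v^*+\kappa_iy,\qquad V_{\rm h}(h_{\rm h}^*+y)=v^*+\kappa_{\rm h}y-qy^2 .\tag{3}$$

All the $\alpha$'s and $\kappa$'s, and $q$, are positive. We write $\tilde v_i=v_i-v^*$. Traffic is in equilibrium for $t\le0$, and the only input is the *lead motion* $\tilde v_0$, a continuous function that vanishes for $t\le0$.

### C. Placement and Pairing

Each follower is a CAV with probability $p\in(0,1)$, independently of the others. Fix a range $R\ge0$, where $R=0$ means no connectivity and $R=7$ is used in [1]. Going from head to tail, we cut the traffic into *blocks* of four kinds:

1. a single HV;
2. a CAV pair enclosing between $1$ and $R$ HVs;
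3. an AV together with $R+1$ HVs that follow it;
4. a single AV whose follower is a CAV.

The block types form a finite irreducible Markov chain. We denote its stationary law by $\pi$.

## III. Stability Analysis

In this section, we state the linear stability assumptions and derive their consequences for the nonlinear blocks.

Throughout, $c$ and $C$ are positive constants that depend only on the model, including $v^*$, $p$ and $R$. We write $\|\cdot\|$ for the supremum over real time, $\mathrm j^2=-1$, and $\bar\omega=\min\{|\omega|,1\}$. For a Fourier multiplier $M$, let $|M|_1$ be the total mass of its kernel. Carlson's inequality gives

$$|M|_1\le C\big(\|M\|_{L^2}\|M'\|_{L^2}\big)^{1/2}.\tag{4}$$

The low-pass filter $P_\Omega$ has symbol $P(\omega/\Omega)$, where $P$ is smooth and even, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$.

### A. Linearized Dynamics

The input of a block is the speed perturbation of the vehicle ahead of it. Its output is the speed perturbation of its last vehicle, advanced in time by $\sum1/\kappa_i$, summed over the block. This shift does not affect amplitudes.

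The transfer function of a block of type $b$ then satisfies $G_b(s)=1+D_bs^2+O(s^3)$. Both $G_b$ and $G_b'$ are $O(1/|s|)$ at high frequencies near the imaginary axis. We write $T$ and $A$ for the transfer functions of one HV and one AV, with coefficients $D_{\rm h}$ and $D_{\rm A}$. For a single vehicle, $D=(\alpha+2\beta-2\kappa)/(2\alpha\kappa^2)$.

We assume the following.

- **(A1)** Every block is plant stable: all its characteristic roots have negative real part.
- **(A2)** HVs amplify slow oscillations: $D_{\rm h}<0$.
- **(A3)** AVs are strictly string stable: $D_{\rm A}>0$, and $|A(\mathrm j\omega)|<1$ for $\omega\ne0$.
- **(A4)** The mixture is strictly linearly string stable: $\sum_b\pi_bD_b>0$, and $\sum_b\pi_b\log|G_b(\mathrm j\omega)|<0$ for $\omega\neq0$.

The drivers of [1] satisfy (A2). Under (A1) and (A3), condition (A4) holds at least for all $p$ close to $1$.

Using (A2), fix $\omega_1\in(0,1)$ such that $\log|T(\mathrm j\omega)|\ge c\omega^2$ for $|\omega|\le32\omega_1$.

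### B. Nonlinear Dynamics

Put $\lambda(z)=(\kappa_{\rm h}^2-4qz)^{-1/2}-1/\kappa_{\rm h}$ and $\Lambda(z)=\int_0^z\lambda$. Note that $\lambda'(0)>0$.

**Lemma 1.** *A fixed string of blocks containing $N$ HVs maps a small input $u$ to*

$$\Phi(u)(t)=\sum_{k\ge1}\int u(t-s_1)\cdots u(t-s_k)\,\nu_k(\mathrm ds).$$

*The measures $\nu_k$ are real, and each one-dimensional marginal of $|\nu_k|$ has density at most $C^ke^{-\gamma|s|}$ for some $\gamma>0$. Moreover, $\Phi(u)=u+\partial_tF(u)$, where $F$ is a series of the same kind and $F(z)=-N\Lambda(z)$ for constant $z$.*

*Proof.* By (A1), the fundamental solution of the linearized delay system decays exponentially [20]. By (3), the state therefore solves $x=K*u+K'*x^2$, with componentwise squares and kernels bounded by $Ce^{-2\gamma s}$ on $s\ge0$. Iteration gives a sum over binary trees. There are at most $4^k$ trees with $k$ leaves, and each has $2k-1$ kernels. This proves the bound on $\nu_k$.

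Let $L$ be the perturbation of the length of the string, and let $\theta=\sum1/\kappa_i$. The unshifted output is $u-\dot L$, so $F(u)(t)=\int_t^{t+\theta}u-L(t+\theta)$. Its value at a constant follows from (3). ∎

The series also define $\Phi$ and $F$ for small complex inputs. Expanding each factor around $u(t)$ gives

$$|\Phi(u)-u|(t)+|F(u)+N\Lambda(u)|(t)\le C\int e^{-\gamma|s|}\,|u(t-s)-u(t)|\,\mathrm ds,\tag{5}$$

$$|\Phi(u)-u+N\lambda(u)u'|(t)\le C\sup_s e^{-\gamma|s|/4}\big(|u''|+|u'|^2\big)(t-s).\tag{6}$$

### C. Averaging over the Placement

We group the blocks into *sections* of $\ell$ blocks each. Section $n$ has map $\Phi_n$, transfer function $G_n$, and $N_n$ HVs. Its output is $u_n$, and $u_0=\tilde v_0$. The $\sigma$-field $\mathcal F_n$ is generated by the first $n$ sections.

**Lemma 2.** *For some $\ell$ and $y_0>0$, each section has a score $\xi_n\in\{-1,C\}$, determined by its blocks, such that*

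$$|G_n(y+\mathrm j\omega)|\le G_n(y)\,e^{\xi_n\bar\omega^2}\quad(|y|\le y_0),\qquad |(1-P_{\omega_1/2})G_n|_1\le\tfrac12e^{\xi_n}.\tag{7}$$

*Sections of score $-1$ contain an HV, and $\mathbb E[\xi_{n+1}\mid\mathcal F_n]\le-3/4$.*

*Proof.* We have $\log|G_b|\le C\bar\omega^2$ for each $b$, while $\sum\pi_b\log|G_b|\le-c\bar\omega^2$ by (A4). Call a section typical if each type $b$ occurs in it at least $(1-\eta)\pi_b\ell$ times.

For small $\eta$ and large $\ell$, a typical section has $|G|\le e^{-c\ell\bar\omega^2}$, even after one factor is omitted. With the decay at high frequencies and (4), this gives $|(1-P_{\omega_1/2})G|_1\le Ce^{-c\ell}$.

Give typical sections the score $-1$ and all others the score $C\ell$. The first bound in (7) holds at $y=0$ with $\xi_n-1$ in place of $\xi_n$, and hence it holds for small $y$. An atypical section has conditional probability at most $Ce^{-c\ell}$, which proves the last claim for large $\ell$. ∎

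By the maximal form of the Azuma–Hoeffding inequality, every stopping time $\nu$ satisfies

$$\mathbb P\Big(\exists k:\ \sum_{i=1}^k\xi_{\nu+i}>-\tfrac k2+x\ \Big|\ \mathcal F_\nu\Big)\le e^{-cx}.\tag{8}$$

For $\rho\ge2$ and $0\le Z\le\rho/2$, define

$$\mathcal M(u;\rho,Z)=\inf\sum_le^{\rho\bar\omega_l-Z\bar\omega_l^2}\|f_l\|.$$

The infimum is over decompositions $u=\sum f_l$ into *atoms* $f_l$ with spectrum in $[\omega_l-1/\rho,\omega_l+1/\rho]$. The exponent is concave and nondecreasing in $|\omega_l|$, and hence subadditive. Therefore $\mathcal M(uw)\le C\mathcal M(u)\mathcal M(w)$.

**Lemma 3.** *There are $C_1,\eta>0$ such that the following holds for large $m$. Suppose that $\xi_1+\dots+\xi_m\le-m/4$. Let $E_kw(t)=\int e_k(t,s)w(t-s)\,\mathrm ds$ have real kernels with*

$$\mathcal M(e_k(\cdot,s);\rho_k,Z_k)\le\eta\, m^{-1}e^{-\gamma|s|},\qquad\rho_k\ge C_1m .$$

*Then the kernel $K(t,s)$ of $(G_m+E_m)\cdots(G_1+E_1)$ is positive for $|t-s|\le y_0m/2$. Elsewhere, $|K(t,s)|\le Ce^{-c|t-s|}$.*

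*Proof.* Fix $s$ and $|y|\le y_0$, where we may assume $y_0\le\gamma/2$. Let $K_k$ be the kernel of the first $k$ factors, and put

$$z_k(t)=e^{-y(t-s)}K_k(t,s)\Big/\prod_{i\le k}G_i(y).$$

Let $z_k^0$ be the same function when all $E_i$ vanish.

The Fourier transform of $z_m^0$ is bounded by $e^{-m\bar\omega^2/4}$, and by $Ce^{-m/4}\omega^{-2}$ for $|\omega|\geq1$. Its variance lies in $[m/2,Cm]$, and the cubic remainder of its logarithm is $O(m|\omega|^3)$. Fourier inversion shows that $z^0_m\ge cm^{-1/2}$ at its mean. The mean equals $s$ at $y=0$, and its $y$-derivative is minus the variance. Thus the means cover $|t-s|\le y_0m/2$.

To compare $z_k$ with $z_k^0$, use the norms $\|e^{x_k\bar\omega^2}\hat z\|_{L^2}$ with $x_k=-m/8-\sum_{i\le k}\xi_i$. By (7), the tilted $G_k$ maps the $(k-1)$th norm to the $k$th with norm at most one. Multiplication by an atom $f_l$ has norm at most $Ce^{Cm\bar\omega_l}\|f_l\|$, as one sees by cutting $\hat z$ into intervals of length $1/\rho_k$. For large $C_1$, the tilted $E_k$ therefore has norm at most $C\eta/m$.

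The norms of $z_1$ and $z_1-z_1^0$ are $O(m^{-1/4})$ and $O(\eta m^{-1/4})$. Hence $z_{m-1}-z_{m-1}^0$ has norm $O(\eta m^{-1/4})$. Since $x_{m-1}\ge m/8-C$, its part with $|\omega|\le1$ is uniformly $O(\eta m^{-1/2})$, and the rest is $O(e^{-cm})$ in $L^2$. The last factor maps both $L^\infty$ and $L^2$ into $L^\infty$. Thus

$$\|z_m-z_m^0\|\le C\eta m^{-1/2}+Ce^{-cm},$$

which proves positivity. It also gives $|K(t,s)|\le Ce^{y(t-s)+Cmy^2}$, and a small $y$ of suitable sign gives the tail bound. ∎

By (A3), the same proof applies to $A^m$. Its kernel has integral one, has a negative part of mass at most $Ce^{-cm}$, and is bounded by $Ce^{-c|s|}$ for $|s|\ge Cm$. In particular, $\sup_m|A^m|_1<\infty$.

## IV. Results

In this section, we state the main results and then prove the stability and instability parts in turn.

### A. CAV Penetration and the Nonlinear Stability Margin

Let $i_\varepsilon$ be the smallest index $i\ge0$ with $\|\tilde v_i\|>\varepsilon$.

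**Theorem 1.** *Let $0<p<1$ and assume (A1)–(A4). There are $\varepsilon>0$ and $C$ with the following property. If $\delta>0$ and the lead motion equals $-\delta$ for all $t\ge t_1$, then*

$$\mathbb E\,i_\varepsilon\le(1+t_1)\,e^{C/\delta}.$$

*In particular, $i_\varepsilon$ is almost surely finite.*

**Theorem 2.** *Under the same assumptions, there is a deterministic $c>0$ such that, for almost every placement, there are $K,\delta_0>0$ for which the following hold whenever $\delta\le\delta_0$.*

*(a) If $\|\tilde v_0\|\le\delta$, then $\|\tilde v_i\|\le K\delta$ for all $i\le e^{c/\delta}$. In the linearized chain, this holds for all $i$.*

*(b) If $\|\tilde v_0\|+\|\tilde v_0\|_{L^1}\le\delta$, then $\|\tilde v_i\|\le K\delta/\sqrt i$ for all $i\ge1$.*

With $\varepsilon$ from Theorem 1, the *stability margin* $\delta_n$ is the supremum of all $\delta$ such that $i_\varepsilon>n$ for every lead motion with $\|\tilde v_0\|\le\delta$.

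**Corollary 1.** *Under the same assumptions, almost surely $c/\log n\le\delta_n\le C/\log n$ for all large $n$.*

*Proof.* The lower bound is Theorem 2(a). For the upper bound, let the lead speed fall linearly by $1/k$ in unit time. Theorem 1, Markov's inequality and the Borel–Cantelli lemma give $i_\varepsilon\le e^{2Ck}$ for all large $k$. ∎

### B. Proof of Theorem 2

The claim about the linearized chain follows from (8) and Lemma 3 with $E_k=0$. For the nonlinear chain, it suffices to bound the section outputs $u_n$.

Put $Z_0=0$ and $Z_n=\max\{Z_{n-1}+\xi_n+\frac12,0\}$. Then

$$\sum_{i<l\le k}\xi_l\le Z_k-Z_i-\tfrac12(k-i).\tag{9}$$

By (8), almost surely $Z_n\le C\log n$ for large $n$.

Let $c_1,c_2$ be small constants. Set $\rho_n=\min\{\sqrt n,c_1/\delta\}$ in case (a) and $\rho_n=\sqrt n$ in case (b). For a large random $n_0$, we have $Z_n\le c_2\rho_n$ for all $n\ge n_0$ in case (b). In case (a), the same holds for $n_0\le n\le2e^{c/\delta}$ if $c$ is small.

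Write $\mathcal M_n=\mathcal M(u_n;\rho_n,Z_n)\ge\|u_n\|$. We proceed in stretches from $n$ to $n'=n+\lfloor\rho^2\rfloor$, where $\rho=\rho_n$.

*Smoothing.* Let $n\le i<k\le n'$, and apply $G_k\cdots G_{i+1}$ to an atom centered at $\omega$. Use (4), (7) and (9), together with $|G_l'(\mathrm j\omega)|\le C\bar\omega$ and $\rho_k-\rho_i\le(k-i)/\rho$. They show that the weighted norm of the atom is multiplied by at most $Ce^{-c(k-i)\bar\omega^2}$.

By Lemma 1, the nonlinear part of $\Phi_{i+1}(u_i)$ is $O(\mathcal M_i^2)$, and it is also the derivative of an $O(\mathcal M_i^2)$ term. Variation of constants gives

$$\mathcal M_k\le C\mathcal M_n+C\sum_{n\le i<k}(k-i)^{-1/2}\mathcal M_i^2 .$$

If $\rho\mathcal M_n$ is small, then $\mathcal M_k\le C\mathcal M_n$ throughout the stretch.

At $k=n'$, we can improve the linear term. Cut $P_1u_n$ into atoms centered at $l/\rho$. Each has size at most $C\min\{\|u_n\|,\|u_n\|_{L^1}/\rho\}$ and receives a factor at most $Ce^{C|l|-cl^2}$. The part $(1-P_1)u_n$ contributes at most $Ce^{-c\rho^2}\mathcal M_n$. Hence

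$$\mathcal M_{n'}\le C_2\min\{\|u_n\|,\|u_n\|_{L^1}/\rho\}+\tfrac12\mathcal M_n.\tag{10}$$

*Amplitude.* For a constant $x$, we have $u_k-x=(G_k+E_k)(u_{k-1}-x)$, where

$$G_k+E_k=\int_0^1\mathrm D\Phi_k\big(x+\theta(u_{k-1}-x)\big)\,\mathrm d\theta .$$

Cut the stretch into intervals with lengths between $\rho/(2C_1)$ and $\rho/C_1$. By (9) and Lemma 1, Lemma 3 applies on each of them, provided that $c_2$ and $\rho\mathcal M_n$ are small and $|x|\le C\mathcal M_n$.

For the supremum norm, take $x$ to be plus or minus the amplitude at the start of the interval. For the $L^1$ norm, take $x=0$, and note that $\int K(t,s)\,\mathrm dt=1$ because $\Phi_k(u)-u$ is a derivative. We obtain

$$\|u_{n'}\|\le(1+Ce^{-c\rho})\|u_n\|,\qquad\|u_{n'}\|_{L^1}\le(1+Ce^{-c\rho})\|u_n\|_{L^1}.\tag{11}$$

*Induction.* For large $n_0$, Lemma 3 gives $|G_{n_0}\cdots G_1|_1\le5/4$. For small $\delta$, it follows that $\|u_{n_0}\|\le3\delta/2$, and likewise in $L^1$ in case (b). Each block adds one bounded derivative, so $\mathcal M_{n_0}\le K_0\delta$ for some random $K_0$.

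The factors in (11) have product at most $4/3$ over the range considered, if $n_0$ is large and the constant $c$ in (a) is small.

In case (a), (10) then gives $\mathcal M\le(4C_2+2^{-l}K_0)\delta$ after $l$ stretches. Since $\rho$ grows by a factor of at most $\sqrt2$ per stretch, $\rho\mathcal M\le4C_2c_1+K_0\sqrt{n_0}\,\delta$ stays small.

In case (b), (10) gives $\rho_{n'}\mathcal M_{n'}\le2\sqrt2C_2\delta+\rho_n\mathcal M_n/\sqrt2$, so $\rho_n\mathcal M_n\le K\delta$. This closes the induction in both cases. ∎

### C. Proof of Theorem 1

We measure the sharpness of a signal by how far it extends to complex time. For $f$ analytic in $|\operatorname{Im}t|<r$, let $\|f\|_{[r]}$ be its supremum there, with $\|f\|_{[0]}=\|f\|$. Define

$$\|u\|_r=\min_f\max\big\{\|f\|_{[r]},\ e^{\omega_1r}\|u-f\|\big\}.$$

A minimizer exists by Montel's theorem, and it can be taken real on the real axis when $u$ is real. We call it a *representative* of $u$.

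This norm is translation invariant and nondecreasing in $r$. It satisfies $\|uw\|_r\le3\|u\|_r\|w\|_r$, so the series of Lemma 1 converge in it. We use the following standard facts.

- **(F1)** By the three lines theorem, $\|f\|_{[r]}\le1$ and $\|f\|\le e^{-\omega_1r}$ imply $\|f\|_{[r-d]}\le e^{-\omega_1d}$.
- **(F2)** If $M$ is supported on frequencies of one sign, then $\|Mf\|_{[r+d]}\le|Me^{d|\omega|}|_1\|f\|_{[r]}$ for $d\ge-r$. For any $M$, averaging $f(t\pm\mathrm jd)$ gives $\|Mf\|_{[r-d]}\le|M/\cosh(d\omega)|_1\|f\|_{[r]}$ for $0\le d\le r$.
- **(F3)** If $f$ has spectrum in $[-\Omega,\Omega]$, then $\|f\|_{[r+d]}\le e^{\Omega d}\|f\|_{[r]}$ for $d\geq0$. For any $f$, $\|(1-P_\Omega)f\|\le Ce^{-\Omega r}\|f\|_{[r]}$.

It follows from (F3) that

$$\|P_{\omega_1/2}u\|_{[r]}+e^{\omega_1r}\|(1-P_{\omega_1})u\|+\|u\|_{r+1}\le C\|u\|_r.\tag{12}$$

We use two small levels $\varepsilon\ll a$. Until they are fixed, constants do not depend on them. By (8), we can fix $x_0$ such that, for every stopping time $\nu$, the inequalities

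$$\sum_{i<l\le k}\xi_{\nu+l}\le-\tfrac12(k-i)+x_0+i^{1/50}\qquad(0\le i<k)\tag{13}$$

all hold with conditional probability at least $1/2$.

#### 1) Four deterministic lemmas

**Lemma 4.** *There is $\Delta\geq1$ such that, for small $a$, $\|u\|_r\le a$ and $r\ge\Delta$ imply $\|\Phi_n(u)\|_{r-\Delta}\le a$.*

*Proof.* Let $f$ be a representative. For $|\operatorname{Im}t|\le r-\Delta$, the Schwarz–Pick lemma gives $|f'|\le2(a-|f|)/\Delta$. Hence

$$|f(t-s)-f(t)|\le(e^{2|s|/\Delta}-1)(a-|f(t)|).$$

By (5), $|\Phi_n(f)-f|\le C(a-|f|)/\Delta$, so $|\Phi_n(f)|\le a$ for large $\Delta$. Also, $\|\Phi_n(u)-\Phi_n(f)\|\le Cae^{-\omega_1r}\le ae^{-\omega_1(r-\Delta)}$. ∎

In the next two lemmas, the sections are renumbered around a given one.

**Lemma 5.** *Let $a$ be small and $n_1\ge0$. Suppose that:*

- *$\|u_k\|_\rho\le a$ for $|k|\le\rho^5$;*
- *at least $\rho^3$ of the sections $-\rho^5<k\le0$ contain an HV;*
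- *(13) holds for $\nu=0$ and $k\le\rho^5$, with $(n_1+i)^{1/50}$ in place of $i^{1/50}$.*

*Then a representative $f_0$ of $u_0$ satisfies $\|f_0'\|_{[\rho-d]}\le C/d^2$ for $\max\{1,n_1^{1/7}\}\le d\le\rho$.*

This is proved in Appendix A.

**Lemma 6.** *Let $\varepsilon$ be small and $\rho$ large. Suppose that $\|u_k\|\le\varepsilon$ and $\|u_k\|_\rho\le a$ for $-\rho^5\le k\le0$. Suppose also that every subinterval of this range satisfies*

$$\sum_{i<l\le k}\xi_l\le-\tfrac14(k-i)+C\rho^{3/5}.\tag{14}$$

*Then some $\tilde f$ has $\|\tilde f\|_{[\rho/3]}\le C\sqrt\varepsilon$ and $\|u_0-\tilde f\|\le e^{-\rho^2}$.*

*Proof.* Write $P=P_{\omega_1/2}$. By (12) and the three lines theorem, $\|Pu_k\|_{[\rho/2]}\le C\sqrt\varepsilon$. Starting from zero at the left end, define

$$g_k=(1-P)\Phi_k(Pu_{k-1}+g_{k-1}).$$

By (7), $(1-P)\Phi_k$ has Lipschitz constant at most $e^{\xi_k}$ on inputs of size $C\sqrt\varepsilon$. With (F3), this gives

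$$\|g_k\|_{[\rho/3]}\le e^{\xi_k}\|g_{k-1}\|_{[\rho/3]}+C\sqrt\varepsilon\,e^{-\omega_1\rho/12}.$$

By (14) and induction, $\|g_k\|_{[\rho/3]}\le\sqrt\varepsilon$. The functions $(1-P)u_k$ satisfy the same recursion on the real axis, so (14) also gives $\|g_0-(1-P)u_0\|\le e^{-\rho^2}$. Take $\tilde f=Pu_0+g_0$. ∎

Given $C_*$, call a real signal $u$ *critical at radius $r$* if the following hold.

- **(C1)** $\|u\|\le\varepsilon$ and $a<\|u\|_r\le C_*a$.
- **(C2)** A representative $f$ has $\|f'\|_{[r-d]}\le C_*/d^2$ for $1\le d\le r$.
- **(C3)** Some $\tilde f$ has $\|\tilde f\|_{[r/4]}\le C_*\sqrt\varepsilon$ and $\|u-\tilde f\|\le e^{-2\omega_1r}$.

Note that $\|u\|\le\varepsilon$ and $\|u\|_r>a$ force $r\ge\omega_1^{-1}\log(a/\varepsilon)$, which is large.

**Lemma 7.** *For each $C_*$, there are an arbitrarily small $a$ and an integer $m_0\geq1$ such that the following holds for all small $\varepsilon$. If $u$ is critical at radius $r$, then for $m=1$ or $m=m_0$, a string of $m$ AVs followed by $\lceil r/a\rceil$ HVs, driven by $u$, contains a vehicle of amplitude above $\varepsilon$.*

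This is proved in Appendix B.

#### 2) A slowdown cannot stay flat

We may assume that $\delta\le\|\tilde v_0\|\le\varepsilon$. Let $n_*$ be the section containing vehicle $i_\varepsilon$. For $n<n_*$, Lemma 1 shows that $u_n$ vanishes for very negative $t$ and tends to $-\delta$ as $t\to\infty$.

For $-\delta<z<0$, define

$$H_n(z)=\max_t\Big(\int_{-\infty}^tu_n-zt\Big),\qquad S_n=\sup_{|t-s|\le1}|u_n(t)-u_n(s)|.$$

At a maximizer, $u_n=z$. In passing from $n-1$ to $n$, the integral changes by $F_n(u_{n-1})(t)$. Evaluating at the maximizers for both indices and using (5), we get

$$H_n(z)=H_{n-1}(z)-N_n\Lambda(z)+O(S_{n-1}).$$

Take the second difference at the points $-3\delta/4$, $-\delta/2$, $-\delta/4$. It is nonnegative for the convex function $H_n$, at least $c\delta^2$ for $\Lambda$, and at most $Ct_1$ for $H_0$. Therefore

$$\delta^2\sum_{k\le n}N_k\le Ct_1+C\sum_{k<n}S_k\qquad(n<n_*).\tag{15}$$

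#### 3) Searching for critical signals

Let $\mathcal T=\lceil(C_3/\delta)^6\rceil$ with $C_3$ large, and let $\Delta_0=1+\Delta(4x_0+2)$. We divide the sections up to $n_*$ into *attempts*, and each attempt into *stages*.

Each stage has a test radius and a time limit. The first stage of an attempt has radius $k^{1/6}$ at its $k$th step and time limit $\mathcal T$. A stage that starts at $\nu$ ends at the first step $k\geq1$ at which one of the following occurs, checked in this order.

1. We have $\nu+k=n_*$. Everything stops.
2. Inequality (13) is violated. The stage *fails*, and a new attempt starts.
3. We have $\|u_{\nu+k}\|_r>a$ at the current radius $r$. This is a *touch*. A new stage starts, with constant radius $\rho=r-\Delta_0$ and time limit $\lceil\rho^5\rceil$.
4. The time limit is reached. A new attempt starts.

One step before a touch at radius $r$, the signal has $\|\cdot\|_{r-1}\le a$. By (12) and Lemma 4, the touching signal has $\|\cdot\|_r\le Ca$ and $\|\cdot\|_{r-\Delta_0}\le a$. Moreover, no further touch occurs for $4x_0$ steps. An attempt has at most $\mathcal T^{1/6}$ touches and at most $3\mathcal T$ steps.

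*Claim.* If the stage after a touch at time $\nu$ and radius $r$ ends by rule 4, then $u_\nu$ is critical at radius $r$, with $C_*$ independent of $a$ and $\varepsilon$.

Put $\rho=r-\Delta_0$. The radius decreases from each stage to the next, and it varies by at most one during the last $\rho^5$ steps of the first stage. Hence $\|u_k\|_\rho\le a$ for $|k-\nu|\le\rho^5$.

Each stage between two touches has length at least $4x_0$. By (13), its total score is at most minus a quarter of its length. Each stage meeting $[\nu-\rho^5,\nu]$ has radius at most $C\rho^5$, and hence length at most $C\rho^{30}$. Applying (13) to the at most two incomplete stages in a subinterval proves (14).

In particular, at least $\rho^3$ of these sections contain an HV. Lemma 6 now gives (C3). Lemma 5 with $n_1=0$ gives (C2), because by (F1) representatives at radii $r$ and $\rho$ differ by at most $Ce^{-\omega_1d}$ at distance $d$ from the boundary. This proves the claim.

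We now fix $a$ and $\varepsilon$ according to Lemma 7.

#### 4) Counting

Consider the attempts that start before $n_*$, truncated to the first $M$. Let $X$ be their number. Let $X_1$ count those with a touch, and let $X_2$ count those whose first stage ends by rule 4. Each stage avoids failure with conditional probability at least $1/2$, so

$$\mathbb EX\le2(\mathbb EX_1+\mathbb EX_2+1).\tag{16}$$

Put $\bar r=\mathcal T^{1/6}$, and suppose that $u_n$ is critical at a radius at most $\bar r$. With conditional probability at least $e^{-C\bar r}$, the next vehicles form the string given by Lemma 7. Its CAVs are all unpaired, because $r/a>R$. In that event, $n_*\le n+C\bar r$. Summing over $n$ shows that the expected number of such $n<n_*$ is at most $C\bar re^{C\bar r}$.

After its first touch, an attempt has no failing stage with conditional probability at least $2^{-\bar r}$. It then either reaches $n_*$ or contains a critical signal. Therefore

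$$\mathbb EX_1\le e^{C\bar r}.\tag{17}$$

Next, consider a first stage of length $k_1\le\mathcal T$. Cauchy's estimate gives $S\le C(1+k)^{-1/6}$ at each step $k<k_1$. If $k$ is large and $k+k^{5/6}<k_1$, Lemma 5 with $\rho=d=k^{1/6}/2$ and $n_1=k$ improves this to $S\le Ck^{-1/3}$. So a first stage contributes at most $C\mathcal T^{2/3}$ to $\sum S_k$.

The later stages of an attempt contribute at most $C\mathcal T$ in total. A first stage that ends by rule 4 contains at least $\mathcal T/4$ HVs. Thus (15) gives

$$\delta^2\mathcal TX_2\le Ct_1+C\mathcal T^{2/3}X+C\mathcal TX_1 .$$

Take expectations and insert (16) and (17). Since $\mathcal T^{-1/3}\le\delta^2/C_3^2$, the term containing $\mathbb EX_2$ on the right is absorbed for large $C_3$. We obtain $\mathbb EX\le(1+t_1)e^{C/\delta}$, uniformly in $M$.

Let $M\to\infty$. Each attempt contains at most $C\mathcal T$ vehicles, so Theorem 1 follows. ∎

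## V. Conclusions

For the randomly mixed traffic of [1], under (A1)–(A4), the linear criterion protects exponentially many vehicles against every small lead motion. It protects all vehicles against small temporary slowdowns. It does not make the infinite chain nonlinearly string stable at any penetration below 100%, with or without pairing, and the margin of $n$ vehicles is of order $1/\log n$.

The response therefore depends on the kind of lead motion even at arbitrarily small amplitudes. For small $\delta$, this effect needs very long chains. It does not contradict the 100-vehicle simulations of [1], and we do not claim that it explains the bistability seen there.

Open questions include the limit of $\delta_n\log n$, the eventual size of the amplified wave, and placements with bounded runs of HVs. It would also be useful to know how much the margin improves when the CAV range policies offset the human curvature.

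## Appendix

Here we prove Lemmas 5 and 7.

### A. Proof of Lemma 5

Let $f_k$ be representatives at radius $\rho$. It suffices to prove $|\operatorname{Im}f_0|\le K/d$ for $0<\operatorname{Im}t\le\rho-d/2$, with $K$ a large constant. Symmetry and the gradient estimate for harmonic functions then give the lemma.

Suppose instead that $b=\pm\operatorname{Im}f_0(t)>K/d$ at such a point. Then $d\ge K$. We follow a complex characteristic, forward in $k$ for the minus sign and backward for the plus sign. We call $\pm\operatorname{Im}f_k$ the *value* and $\operatorname{Im}t$ the *height*.

*Choice of the starting point.* For the minus sign, the *window* of an index consists of that index and the next $d^3$ indices. For the plus sign, it extends backward through $\lceil\rho^2\rceil$ sections that contain HVs.

Start with $d'=d/2$. If some index in the current window has a point of height in $(0,\rho-d'/2]$ and value above $4b$, move there, update $b$, and halve $d'$. This stops after at most $\log_4(d/K)$ moves. At that point,

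$$b>K/d,\qquad d'\ge\sqrt d,\qquad bd'\ge K/2 .$$

Put $\rho'=\rho-d'/2$. Throughout the final window, the harmonic functions $w_k=4b\mp\operatorname{Im}f_k$ are nonnegative for $0<\operatorname{Im}t<\rho'$.

By the maximum principle, a point of value at least $b/2$ has height at least $\rho'/8$. At such heights, with $D=\rho'-\operatorname{Im}t\ge d'/2$, Harnack's inequality gives

$$|f_k^{(l)}(t-s)|\le Cw_k(t)D^{-l}e^{C|s|/D},\qquad l=1,2,3,\quad s\in\mathbb R.\tag{18}$$

By (F1), the defect $f_k-\Phi_k(f_{k-1})$ is $O(e^{-\omega_1D})$ there. This is $O(b/D^2)$, because $b\ge1/(4D^2)$. The same bound holds across a whole run of AVs, since $|A^m|_1\le C$.

*Forward case.* Move from $t$ to $t'=t+N_{k+1}\lambda(f_k(t))$. By (6) and (18),

$$f_{k+1}(t')=f_k(t)+O(b/D^2).$$

For small $z$, $\operatorname{Im}\lambda(z)$ has the sign and the order of $\operatorname{Im}z$. While the value stays above $b/2$, each section with an HV therefore lowers the height by at least $cb$. The other sections leave the height unchanged.

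The starting index is at most $d^4$, and $n_1\le d^7$. Hence at least $l/2-\sqrt d$ of the next $l$ sections contain an HV. The value lost inside the window is at most

$$\sum_l\frac{Cb}{\big(d'+b\,(l-2\sqrt d)_+\big)^2}\le Cb\Big(\frac{\sqrt d}{d'^2}+\frac1{bd'}\Big)\le\frac{Cb}{\sqrt K}.$$

After the window, we use Cauchy's estimates instead of (18). The further loss is at most $\sum_{l\ge d^3}C(bl)^{-2}\le Cb/K^3$.

So the value stays above $b/2$, and the height becomes negative within $C\rho/b+2\sqrt d\le\rho^2$ steps. This is impossible. Indeed, $|\operatorname{Im}f_k|\le a\operatorname{Im}t/\rho$, so each step changes the height by only a small fraction of itself.

*Backward case.* Suppose that $\operatorname{Im}f_k(t)\ge b/2$ and that section $k$ contains an HV. By (5) and (18),

$$|w_k(t)-w_{k-1}(t)|\le C\big(w_{k-1}(t)+b\big)/D .$$

Thus $w_{k-1}(t)\le5b$ and $\operatorname{Im}f_{k-1}(t)\ge b/3$. The point $t'=t-N_k\lambda(f_{k-1}(t))$ is lower by at least $cb$, and $f_{k-1}(t')=f_k(t)+O(b/D^2)$.

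We cross a maximal run of sections without HVs in one step. Suppose that it has $m$ AVs.

- If $m\ge D^{1/3}$, the kernel of $A^m$ is a probability density up to mass $Ce^{-cm}=O(b/D^2)$.
- If $m<D^{1/3}$, compare this kernel with the Gaussian that has the same first two moments. As above, (18) gives $w(t)\le5b$ for the input of the run. Taylor's formula then bounds the difference of the outputs by $Cm^3b/D^3\le Cb/D^2$.

In both cases, the input has a point at the same height whose value is smaller by at most $Cb/D^2$.

At least every second step now descends by $cb$. The total loss is at most $Cb(d'^{-2}+(bd')^{-1})\le Cb/K$. We reach the same contradiction within the window. In both cases, all indices used lie in the assumed range. ∎

### B. Proof of Lemma 7

Put $\mu=a/\vartheta$, where $\vartheta<1$ is a constant chosen below, and let $\mu$ be small. Constants may depend on $C_*$. They do not depend on $\varepsilon$, $r$ or $m$, and they depend on $\mu$ only when written $C_\mu$. The notation $o(\cdot)$ refers to $\varepsilon\to0$ with $\mu$ fixed, so that $r\to\infty$.

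In this proof, $\Phi$ is the map of one HV, $u_0=A^mu$, and $u_{n+1}=\Phi(u_n)$. In Steps 1 and 2, we assume that $\|u_n\|\le\varepsilon$ for all $n\le r/\mu$.

#### Step 1: Removing the background

Put $B=A^mP_{1/r}f$ and $w_n=u_n-B$. By (C1), (C2) and (F3),

$$\|B\|_{[r]}\le C\varepsilon,\qquad\|B'\|_{[r]}\le Cr^{-2},\qquad\|w_0\|_{r-d}\le C\min\{a,1/d\}.\tag{19}$$

For the last bound, use $\|f-P_{1/r}f\|\le Cr\|f'\|\le C/r$ and integrate (C2) vertically.

Let $L=r^{1.05}$ and $\chi(t)=\operatorname{sech}((t-t_0)/L)$ with $t_0\in L\mathbb Z$. The identity $w=\sum_{t_0}\chi\cdot\chi w/\sum_{t_0}\chi^2$ gives

$$\|w\|_\rho\le C\sup_{t_0}\|\chi w\|_\rho\qquad(\rho\le r).\tag{20}$$

Let $\hat T$ be the linearization of $\Phi$ at the real constant $B(t_0)$. For $|\omega|\le32\omega_1$, it satisfies

$$c\omega^2\le\log|\hat T|\le C\omega^2,\qquad|\partial_\omega\hat T|\le C(|\omega|+\varepsilon).$$

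The functions $z_n=\chi w_n$ obey $z_{n+1}=\hat Tz_n+g_n$, where

$$g_n=\chi\big[\Phi(B+w_n)-\Phi(B)-\hat Tw_n\big]+\chi\big[\Phi(B)-B\big]+\big[\chi\hat Tw_n-\hat T(\chi w_n)\big].$$

Suppose that $\|w_n\|_\rho\le b$ with $r^{-0.95}\le b\le\mu$. Then, in this norm,

$$g_n=O(b^2)\qquad\text{and}\qquad g_n=\partial_t\,O(b^2)+O(b/L).\tag{21}$$

Indeed, the last two terms of $g_n$ are $O(r^{-2})$ and $O(b/L)$. Each term of the first bracket contains one factor $w_n$ and a further factor $w_n$ or $B-B(t_0)$. The latter satisfies $|\chi(t)(B(t-s)-B(t_0))|\le C(L+|s|)/r^2$. The first bracket is also the derivative of the corresponding expression in $F$, and $|\chi'|\le C|\chi|/L$. This proves (21).

#### Step 2: A slowly receding strip

Let $\zeta_0$ be large and put $h(x)=(\zeta_0+x)^{0.95}-\zeta_0^{0.95}$. For a parameter $s\ge0$, and as long as $y\ge0$, define

$$\theta=\mu^2n,\qquad y=s-\theta-h(\theta),\qquad\rho_n=\frac{2y-h(y)}\mu,$$

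$$\zeta=\zeta_0+\min\{\theta,y\},\qquad b_n=\eta\mu\zeta^{-0.9},\qquad k_n=\lceil\mu^{-2}\zeta^{0.55}\rceil .$$

We let $s$ range up to the value $\bar s\in[\mu r/2,\mu r]$ at which $\rho_0=r$. Thus $n\le r/\mu$ and $b_n\ge r^{-0.9}/C_\mu$.

The slope $\mu_n=-\mathrm d\rho_n/\mathrm dn$ lies in $[\mu,4\mu]$. The second $\theta$-derivative of $\mu\rho_n$ is at least $c\zeta^{-1.05}$. Consequently, whenever the indices are in range,

$$\rho_{n+k}-\rho_n+k\mu_n\ge0,\qquad\text{and this is at least }c\zeta^{0.05}/\mu\text{ for }k=\pm k_n.\tag{22}$$

Also, $b_{n+k}$ is comparable to $b_n$ for $|k|\le k_n$.

*Claim.* Given $\iota>0$, the constants can be chosen so that $\|w_n\|_{\rho_n}\le b_n$ for all $n$ implies $\|w_n\|_{\rho_n}\le\iota b_n$ for all $n$.

The order of the choices is as follows: $c_0$ small, $K$ large, $\zeta_0$ large, $\eta$ small, $\vartheta$ small, any sufficiently small $\mu$, $\zeta_1\ge\zeta_0$ large, and finally $\varepsilon$ small.

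If $y\le\zeta_1$, then $\rho_n\le C_\mu$, and the assumed real bound gives $\|w_n\|_{\rho_n}\le C_\mu\varepsilon=o(b_n)$. For $y>\zeta_1$, we use (20) and estimate $z_n$ in four frequency bands. By (12), we may use the norm $\|\cdot\|_{[\rho]}$ below frequency $\omega_1/2$, and the norm $e^{\omega_1\rho}\|\cdot\|$ above frequency $2\omega_1$.

*(i) The band $P_{c_0\mu}$.* Here $|\hat T|^k\le e^{\mu k|\omega|/4}$. By (4) and (F2), at the cost of a loss $d\ge\mu k/2$ in radius, $\hat T^k$ has norm at most $C$ and $\partial_t\hat T^k$ has norm at most $C/(d+1/\mu)$. Solving forward from $0$ and using (19) and (21), we bound this band by

$$C\min\Big\{a,\frac1{\mu n}\Big\}+C\sum_{k=1}^n\frac{b_{n-k}^2}{\mu k+1/\mu}+\frac CL\sum_kb_k .$$

The first term is at most $C\vartheta^{0.1}\zeta_0b_n/\eta$. The second is at most

$$C\eta^2\mu\int_0^\theta\frac{(\zeta_0+\theta-x)^{-1.8}+(\zeta_0+y+x)^{-1.8}}{1+x}\,\mathrm dx\le C\eta b_n .$$

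The third is at most $C_\mu r^{-0.95}=o(b_n)$.

*(ii) The band $P_{K\mu}-P_{c_0\mu}$.* If $\theta<\zeta_0$, solving forward from $0$ gives the bound $C(\zeta_0)(a+\eta^2\mu)$. This is a small multiple of $b_n$.

Otherwise, put $\Gamma=\log|\hat T|-\mu_n|\omega|$. Split the band, by a smooth function of $k_n\Gamma$, into a part with $k_n\Gamma\le1$ and a part with $k_n\Gamma\ge-1$. Solve the first part forward from $n-k_n$, and the second backward from $n+k_n$.

By (F2), the relevant multipliers are the cutoffs times $\hat T^{-k}e^{(\rho_n-\rho_{n+k})|\omega|}$, with $k\le0$ and $k\ge0$ respectively. The forcing terms carry one extra factor $\hat T^{-1}$. By (22), these multipliers are bounded by $C$, and by $Ce^{-c\zeta^{0.05}}$ when $|k|=k_n$. Differentiation costs a factor $Ck_n\mu$, and the supports have length $C\mu$. By (4), their kernels have mass at most $C\zeta^{0.275}$ times those bounds.

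By (21), each of the $2k_n$ forcing terms has size $O(\mu b_n^2)$ in this band. The total is at most

$$C\big(\zeta^{0.275}e^{-c\zeta^{0.05}}+\eta\,\zeta^{0.825-0.9}\big)b_n.\tag{23}$$

*(iii) The band $P_{8\omega_1}-P_{K\mu}$.* Cut this band into dyadic pieces $|\omega|\approx\Omega$, and solve backward from $n+k_n$. Over $k$ steps, the radius increases by at most $4\mu k$.

For large $K$, (4) and (F2) show that $\hat T^{-k}$ has norm at most $Ce^{-c\Omega^2k}$ on representatives. The remainder in $\|\cdot\|_\rho$ matters only for $\Omega\ge c\omega_1$. There, its extra factor $e^{4\omega_1\mu k}$ is absorbed because $\mu$ is small. Summing over $k$ and $\Omega$ gives

$$C\big(e^{-cK^2\zeta^{0.55}}+\eta/K\big)b_n.\tag{24}$$

The same bound holds for any larger $K$, once $\mu$ is small enough.

*(iv) The band $1-P_{8\omega_1}$.* If $\theta\ge\zeta_1$, repeat (ii) with $\Gamma=\log|\hat T|-\mu_n\omega_1$, and with $\omega_1$ in place of $|\omega|$ in the exponentials. The backward part has bounded support. In the forward part, (4) applies because $\hat T$ and its derivative are $O(1/|\omega|)$. The term with no factor $\hat T$ is the identity minus a compactly supported multiplier. We obtain (23) with $C_\mu$ in place of $C$, which is small for large $\zeta_1$.

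If $\theta<\zeta_1$, then $n\le C_\mu$. By (C3), the function $\Phi^n(A^m\tilde f)$ is bounded in the strip of radius $r/4$, and it lies within $C_\mu e^{-2\omega_1r}$ of $u_n$. By (F3), this band is at most $C_\mu e^{-\omega_1r}=o(b_n)$.

This proves the claim.

Now raise $s$ from $0$ to $\bar s$ in steps of at most $\mu/2$. Initially, all indices have $y\le\zeta_1$, and so does every newly added index. One step increases $\rho_n$ by at most one and changes $b_n$ by a factor of at most two. By (12), the ratios $\|w_n\|_{\rho_n}/b_n$ grow by at most a fixed factor, which the claim removes again for small $\iota$.

The bounds therefore hold at $s=\bar s$. In particular,

$$\|u_n\|_{r-4\mu n}\le\mu\qquad\big(0\le n\le r/(4\mu)\big).\tag{25}$$

#### Step 3: The limit equation

Suppose that the lemma is false. Then there is a sequence with $\mu\to0$, and with $\varepsilon\to0$ as fast as we wish, along which a critical signal keeps amplitude at most $\varepsilon$ in both strings, for $m=1$ and for $m=\lceil\mu^{-2}\rceil$.

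First take $m=1$. Apply (24) at $n=0$ with a larger constant $K'$, together with (iv). The commutator of $P_{K'\mu}$ with $\chi$ is $o(1)$, and $(1-P_{K'\mu})B=0$. So (20) gives

$$\|(1-P_{K'\mu})Au\|_r\le C\mu/K'+o(1).$$

The function $A$ has no zeros on the imaginary axis, because its numerator is $\beta s+\alpha\kappa$. Apply $P_{8\omega_1}/A$, and use (C3) for the remaining frequencies. For a large fixed $K'$, this gives $\|(1-P_{K'\mu})u\|_r\le a/2$.

By (C1) and (F3), we then have $\|P_{K'\mu}f\|_{[r]}\ge a/3$, and hence $\|P_{K'\mu}f\|_{[r-1/\mu]}\ge c\mu$. Choose $t_*$ with $\operatorname{Im}t_*=r$ and $|P_{K'\mu}f(t_*-\mathrm j/\mu)|\ge c\mu/2$.

Along a subsequence, $f(t_*+x/\mu)/\mu$ converges to a bounded analytic function $U_*$ on $\operatorname{Im}x<0$. By the choice of $t_*$, it is not identically zero. By (19), $|U_*(x)|\le C/|\operatorname{Im}x|$. Hence **$U_*$ is not constant**.

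Next take $m=\lceil\mu^{-2}\rceil$, and let $f_n$ be representatives in (25). At distances of order $1/\mu$ or more from the boundary, Lemma 1, Cauchy's estimates and (F1) give

$$f_{n+1}-f_n=D_{\rm h}f_n''-\lambda'(0)f_nf_n'+O(\mu^4).$$

Thus a subsequence of $f_n(t_*+x/\mu)/\mu$, with $\theta=\mu^2n$, converges to a function $U(\theta,x)$. It is analytic in $x$, bounded by one for $\operatorname{Im}x<-4\theta$, and solves

$$U_\theta=D_{\rm h}U_{xx}-\lambda'(0)UU_x\qquad(\theta\ge0).$$

The rescaled kernel of $A^m$ converges weakly to a Gaussian, since its Fourier transform converges and its negative part vanishes in the limit. Therefore $U(0,\cdot)=e^{D_{\rm A}\partial_x^2}U_*$, which extends to an entire function.

Define $\Psi$ by $\Psi_x=U$ and $\Psi_\theta=D_{\rm h}U_x-\lambda'(0)U^2/2$. The Cole–Hopf function $\varphi=\exp(-\lambda'(0)\Psi/(2D_{\rm h}))$ satisfies

$$\varphi_\theta=D_{\rm h}\varphi_{xx},\qquad|\varphi|\le e^{C(1+\theta+|x|)}\quad\text{for }\operatorname{Im}x\le-1-4\theta .$$

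Since $D_{\rm h}<0$, this is the heat equation in decreasing $\theta$. Uniqueness for exponentially bounded solutions gives, for every $\theta>0$,

$$\varphi(0,x)=\frac1{\sqrt{4\pi|D_{\rm h}|\theta}}\int_{\operatorname{Im}x'=-1-4\theta}\exp\Big(-\frac{(x-x')^2}{4|D_{\rm h}|\theta}\Big)\,\varphi(\theta,x')\,\mathrm dx'.$$

Both sides are entire in $x$. Taking $\theta=1+|x|$ yields $|\varphi(0,x)|\le e^{C(1+|x|)}$ on the whole plane.

But $\varphi(0,\cdot)$ is the exponential of an entire function, so it has no zeros. By Hadamard's theorem, it is the exponential of a linear function. Thus $U(0,\cdot)$ is constant. Gaussian convolution is injective on bounded functions, so $U_*$ is constant. This is a contradiction. ∎
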